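# Optimal Rates for 3DVAR With Data-Independent Low-Rank Corrections in Mildly Ill-Posed Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter solves an inverse problem by assimilating repeated measurements one at a time. For mildly ill-posed linear problems the Kalman filter can be tuned to the minimax rate, while the rate known for the cheaper 3DVAR is slower. A common compromise modifies the static covariance of 3DVAR by a time-dependent operator of low rank. We determine how much this can gain.

We consider $N$ independent observations in white noise, a forward operator smoothing of order $p$, and a truth in a Sobolev ball of order $\beta$. The static covariance has eigenvalues $i^{-1-2\epsilon}$. It is either diagonal in the singular basis of the forward operator or, when $\beta\le 1+2\epsilon+p$, tied to that operator by a link condition. At each step the gain may differ from the 3DVAR gain by any data-independent operator of rank at most $r$, where $r\ge1$. With a constant or non-increasing regularization parameter, the best worst-case mean squared error has order
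$$N^{-2\beta/\nu}\max\{1,N^{1/\nu}/r\}^{2\beta\delta/(\nu+\delta)},\qquad \nu=1+2\beta+2p,\quad \delta=\min\{2\epsilon,1\}.$$
Hybrid ensemble–variational filters, which add a positive low-rank term to the covariance, attain only the better of the rates of their two components. The lower bounds extend, along a subsequence of times, to every deterministic parameter sequence fixed without a stopping time.

## 1 Introduction

In large geophysical problems the covariance of the Kalman filter cannot be stored. The 3DVAR filter replaces it by a fixed operator, and many practical methods lie between these extremes. Hybrid filters add an ensemble covariance to the fixed operator [5], and low-rank Bayesian approximations subtract a few directions from it [12]. We ask what such corrections can achieve for an ill-posed inverse problem.

Let $A:X\to Y$ be a compact operator between separable Hilbert spaces. We observe
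$$y_n=Au^\dagger+\eta_n,\qquad n=1,2,\dots,\tag{1.1}$$
with independent noises $\eta_n\sim\mathcal N(0,\gamma^2I)$, and estimate $u^\dagger$ by
$$v_n=v_{n-1}+K_n(y_n-Av_{n-1}),\qquad v_0=0.\tag{1.2}$$
This is Data Model 1 of Iglesias, Lin, Lu and Stuart [7]. In their diagonal setting $A$ has singular values of order $i^{-p}$, the prior has eigenvalues $i^{-1-2\epsilon}$, and $u^\dagger$ has smoothness $\beta$. Put $\nu=1+2\beta+2p$. They obtain the minimax mean squared error (MSE) $N^{-2\beta/\nu}$ for the Kalman filter, and the upper bound $N^{-2\beta/(\nu+2\epsilon)}\ln N$ for 3DVAR.

We find the optimal interpolation between these two rates when $K_n$ is the 3DVAR gain plus a data-independent operator of rank $r$. Under the assumptions of Section 3, and with a non-increasing regularization parameter, there are three conclusions.

- The minimax rate is attainable exactly when $r$ is at least of order $N^{1/\nu}$. A filter with no static covariance needs the same rank.
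- If $\epsilon<1/2$, the static covariance does help at smaller ranks, but the sign of the correction matters. Optimal corrections improve on 3DVAR as soon as $r\to\infty$. Positive ones give no improvement in order until $r$ exceeds $N^{(1-2\epsilon)/(\nu+2\epsilon)}$.
- If $\epsilon\ge1/2$ and $r\geq 1$, discarding the static covariance is order optimal.

Lu, Niu and Werner [10] extended the upper bounds of [7] to continuous time. Jones and Simpson [8] showed that 3DVAR with a fixed parameter does not converge, and that the average of its iterates can approach the minimax exponent. That average is a second state, which is not fed back into (1.2). Our bounds concern the filter state itself.

For purely scalar tuning, the closest results concern stochastic gradient descent. Ge et al. [4] proved that the last iterate is suboptimal without a known horizon. In a power-law model, Li et al. [9] obtained a barrier of the same form as the 3DVAR rate for monotone horizon-independent step sizes.

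On the low-rank side, Spantini et al. [12] identified the optimal low-rank approximation of a single Bayesian update. Sufficient ensemble sizes are given in [1, 11], and Hotta and Ota [6] explain how the ensemble size limits the information extracted in one update. Without a static part, our rate is the inverse-problem analogue of the communication-constrained rate of Zhu and Lafferty [13]. We borrow their device of sharing the coordinates among the observations.

To our knowledge, no lower bound was available for the combination of a static and a low-rank part. The gain then has infinite rank, so counting dimensions is not enough. The corrections need not be symmetric or commute with anything, so they can move, amplify or cancel noise introduced earlier. We handle this by viewing the filter as a path of matrices whose squared increments are controlled by the variance.

Section 2 defines the filters, and Section 3 gives the assumptions and basic identities. Sections 4 and 5 treat known and unknown stopping times, and Section 6 concludes. Proofs are collected in the Appendix.

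## 2 Filters With Low-Rank Corrections

### 2.1 Filter Definitions

For a positive semidefinite trace-class operator $\Gamma$, let
$$K(\Gamma)=\Gamma A^*(A\Gamma A^*+I)^{-1}$$
be the gain associated with the covariance $\gamma^2\Gamma$. Fix a static covariance $\Sigma_0$. The 3DVAR gain is $\mathcal K_\alpha=K(\alpha^{-1}\Sigma_0)$ for $0<\alpha\le\infty$, with $\mathcal K_\infty=0$.

Throughout, $\{\alpha_n\}$ is a deterministic sequence in $(0,\infty]$, and $\sigma_n=\sum_{j\le n}\alpha_j^{-1}$. The gains are *data-independent*: the sequence $\{K_n\}$ may be random, but it is independent of $\{\eta_n\}$ and its law does not depend on $u^\dagger$.

We call (1.2) a **rank-$r$ corrected filter** if each $K_n$ is bounded and
$$\operatorname{rank}(K_n-\mathcal K_{\alpha_n})\le r.\tag{2.1}$$
We call it a **rank-$r$ hybrid filter** if
$$K_n=K(\alpha_n^{-1}\Sigma_0+S_n),\qquad S_n\ge0,\quad\operatorname{rank}S_n\le r.\tag{2.2}$$
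Since
$$K(\Gamma)-K(\Gamma')=(I+\Gamma A^*A)^{-1}(\Gamma-\Gamma')A^*(I+A\Gamma'A^*)^{-1},$$
every rank-$r$ change of the covariance satisfies (2.1), whatever its sign.

### 2.2 Two Examples

Consider a hybrid ensemble filter with $r+1$ members, no localization, and non-adaptive weights and inflation. For a linear problem, the deviations of the members from their mean do not depend on the data. If the initial ensemble and all perturbations are centred, the ensemble mean is therefore a rank-$r$ hybrid filter.

For the second example let $B_0=A\Sigma_0^{1/2}$, and let $(\mu_i,\phi_i)$ be the eigenpairs of $B_0^*B_0$ in decreasing order. (Under Assumption 2 below we keep the order $\phi_i=e_i$.) The **truncated Kalman filter** has gains $K(\Gamma_n)$, where
$$\Gamma_n=\frac1\alpha\Sigma_0^{1/2}\Big(I-\sum_{i\le r}\frac{(n-1)\mu_i}{\alpha+(n-1)\mu_i}\,\phi_i\otimes\phi_i\Big)\Sigma_0^{1/2}.\tag{2.3}$$
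This is the approximation of [12], applied to the Kalman covariance at every step. It gives 3DVAR for $r=0$ and the Kalman filter for $r=\infty$.

## 3 Main Assumptions and General Properties of Filters

### 3.1 Assumptions

Fix $\epsilon,p,\beta,\gamma>0$. Let $\{e_i\}$ be an orthonormal basis of $X$ with $\Sigma_0e_i=\lambda_ie_i$ and $\lambda_i=i^{-1-2\epsilon}$. We study the worst-case MSE
$$\mathcal R_n=\sup_{u^\dagger\in U}\mathbb E\|v_n-u^\dagger\|^2,\qquad U=\Big\{u:\sum_i i^{2\beta}\langle u,e_i\rangle^2\le1\Big\}.$$
Constants $c,C>0$, and those implicit in $\asymp$, may depend on $A,\epsilon,p,\beta,\gamma$. They do not depend on the time, the rank or the filter.

**Assumption 1.** We have $\|Ax\|^2\asymp\sum_i i^{-2p}\langle x,e_i\rangle^2$ on $X$, and $\beta\le1+2\epsilon+p$.

**Assumption 2.** We have $A^*Ae_i=\kappa_i^2e_i$ with $\kappa_i\asymp i^{-p}$.

For our $\Sigma_0$, the first assumption is the link condition and smoothness range of [7]. The second is their diagonal setting, and allows every $\beta>0$. We abbreviate
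$$\nu=1+2\beta+2p,\qquad q=1+2\epsilon+2p,\qquad\theta=\frac{2\beta}{\nu+2\epsilon}=\frac{2\beta}{q+2\beta}.$$

**Lemma 1 (Reduction).** *Under Assumption 1 there is a bounded invertible change of variables in $X$ after which Assumption 2 holds with the same exponents. It preserves (2.1), (2.2) and (2.3), and changes $\mathcal R_n$ by at most constant factors.*

All proofs may therefore be carried out under Assumption 2, where $\mu_i=\lambda_i\kappa_i^2\asymp i^{-q}$. The corrections are not diagonalized by this reduction.

### 3.2 Filter Properties

Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Define
$$\Phi_{n,j}=(I-K_nA)\cdots(I-K_{j+1}A),\qquad\Phi_{n,n}=I,\qquad H_{n,j}=\Phi_{n,j}K_j.$$
Then $v_n-u^\dagger=-\Phi_{n,0}u^\dagger+\sum_{j\le n}H_{n,j}\eta_j$. Conditioning on the gains gives the bias-variance decomposition
$$\mathcal R_n=\sup_{u\in U}\mathbb E\|\Phi_{n,0}u\|^2+\gamma^2V_n,\qquad V_n=\mathbb E\sum_{j\le n}\|H_{n,j}\|_2^2.\tag{3.1}$$
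The two terms are linked by
$$\Phi_{n,j}-\Phi_{n,j-1}=H_{n,j}A.\tag{3.2}$$

Under Assumption 2, fix $n$ and a finite set $J$ of indices. Let $P:\mathbb R^J\to X$ have columns $e_i$, $i\in J$, and set
$$F_j=P^*\Phi_{n,j}P,\qquad\Delta_j=F_j-F_{j-1},\qquad G_j=\operatorname{diag}\Big(\frac{\mu_i}{\alpha_j+\mu_i}\Big)_{i\in J}.$$
We have $\Delta_j=P^*H_{n,j}AP$ by (3.2), and $\mathcal K_{\alpha_j}AP=PG_j$. Hence every realization of a rank-$r$ corrected filter satisfies
$$F_n=I,\qquad\operatorname{rank}(\Delta_j-F_jG_j)\le r,\qquad\|\Delta_j\|_2\le\big(\max_{i\in J}\kappa_i\big)\|H_{n,j}\|_2.\tag{3.3}$$

## 4 Asymptotic Analysis With a Known Stopping Time

In this section the filter may be tuned to $N$, as in [7]. We require $\alpha_1\ge\dots\ge\alpha_N$. This includes classical 3DVAR and the geometric variant in [7].

### 4.1 General Corrections

For $r\ge1$ define
$$\psi(n,r)=\max\Big\{n^{-2\beta/\nu},\ \min\big\{(nr^{2\epsilon})^{-\theta},\,(nr)^{-2\beta/(\nu+1)}\big\}\Big\}.$$
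With $\delta=\min\{2\epsilon,1\}$, this can be written as
$$\psi(n,r)=n^{-2\beta/\nu}\max\{1,n^{1/\nu}/r\}^{2\beta\delta/(\nu+\delta)}.\tag{4.1}$$

**Theorem 1.** *Let Assumption 1 or 2 hold, and let $N,r\ge1$. Every rank-$r$ corrected filter with non-increasing $\{\alpha_n\}$ satisfies*
$$\mathcal R_N\ge c\,\psi(N,r).$$
*There is such a filter, with deterministic gains and constant $\alpha_n\in(0,\infty]$, for which $\mathcal R_N\le C\psi(N,r)$.*

**Remark 4.1.** By (4.1), the minimax order can be reached if and only if $r/N^{1/\nu}$ stays bounded away from zero. Suppose that $\epsilon\le1/2$, $\beta\le q$ and $r\le N^{1/\nu}$. Then Lemma 4 below shows that the truncated Kalman filter attains the lower bound. No other choice of corrections, however random or non-normal, improves its order. ◇

The lower bound uses (3.3) on two different blocks of modes. The first lemma looks at the modes that the filter is just able to resolve. The second looks at the modes just beyond the reach of one correction. Lemmas 2–5 hold under either assumption, and Lemmas 2, 3 and 5 do not require monotonicity of $\{\alpha_n\}$.

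**Lemma 2 (Resolution).** *Every rank-$r$ corrected filter satisfies*
$$\mathcal R_n\ge c\max\Big\{n^{-2\beta/\nu},\ \min\big\{(1+\sigma_n)^{-2\beta/q},\,(nr)^{-2\beta/(\nu+1)}\big\}\Big\}.$$
*For $r=0$ the last entry is read as $+\infty$.*

**Lemma 3 (Variance for corrected filters).** *Let $r\ge1$, $m=2r$ and $1\le\tau\le n$. If $\sigma_n-\sigma_{n-\tau}\ge m^q$, then every rank-$r$ corrected filter satisfies $V_n\ge c\,m^{1+2p}/\tau$.*

**Lemma 4 (Three filters).** *Let $1\le r\le N^{1/\nu}$.*

1. *3DVAR with $\alpha=N^\theta$ has $\mathcal R_N\le CN^{-\theta}$.*
2. *With $\alpha_n\equiv N(Nr^{2\epsilon})^{\theta-1}$, some deterministic rank-$r$ corrected filter has $\mathcal R_N\le C(Nr^{2\epsilon})^{-\theta}$. If $\beta\le q$, the truncated Kalman filter is one.*
3. *With $\alpha_n\equiv\infty$, some deterministic rank-$r$ hybrid filter has $\mathcal R_N\le C(Nr)^{-2\beta/(\nu+1)}$.*

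**Remark 4.2.** Data independence cannot be dropped, because a gain can store an estimator. Under Assumption 2, let $N$ be even and use zero gains for the first $N/2$ steps. From those data form the spectral cut-off estimator $z$ with $k=\lceil N^{1/\nu}\rceil$ modes. Then use the rank-one gains $K_{N/2+l}=z\langle Az,\cdot\rangle/(l\|Az\|^2)$.

This gives $v_N=z\langle Az,\bar y\rangle/\|Az\|^2$, where $\bar y$ averages the remaining data. We have $\|z\|\le Ck^p\|Az\|$, and the first $k$ coordinates of $\bar y-Az$ have total mean square $4\gamma^2k/N$. Hence $\mathbb E\|v_N-z\|^2\le Ck^{1+2p}/N$, and $v_N$ inherits the minimax rate of $z$. ◇

### 4.2 Hybrid Filters

For $r\ge0$, with the convention of Lemma 2, define
$$\psi^+(n,r)=\max\Big\{n^{-2\beta/\nu},\ \min\big\{n^{-\theta},\,(nr)^{-2\beta/(\nu+1)}\big\}\Big\}.$$

**Theorem 2.** *Let Assumption 1 or 2 hold, and let $N\ge1$, $r\ge0$. Every rank-$r$ hybrid filter with non-increasing $\{\alpha_n\}$ satisfies*
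$$\mathcal R_N\ge c\,\psi^+(N,r).$$
*There is such a filter, with deterministic gains and constant $\alpha_n\in(0,\infty]$, for which $\mathcal R_N\le C\psi^+(N,r)$.*

When $\epsilon>1/2$ and the singular values are an exact power, the two classes agree even in the leading constant.

**Theorem 3.** *Let Assumption 2 hold with $\kappa_i=i^{-p}$ and $\epsilon>1/2$. Let $N\to\infty$ with $1\le r=o(N^{1/\nu})$. The infimum of $\mathcal R_N$ over rank-$r$ corrected filters with non-increasing $\{\alpha_n\}$ is asymptotic to*
$$\frac{1+p+\beta}{1+p}\left(\frac{\beta\gamma^2}{(1+p)(1+p+\beta)^2\,Nr}\right)^{\beta/(1+p+\beta)}.$$
*This value is attained asymptotically by hybrid filters with $\alpha_n\equiv\infty$.*

**Remark 4.3.**

(i) The elementary case $r=0$ of Theorem 2 shows that the 3DVAR exponent in [7] is sharp and that the logarithm can be removed.

(ii) By Lemmas 2 and 4, the optimal rate without a static part is $\max\{N^{-2\beta/\nu},(Nr)^{-2\beta/(\nu+1)}\}$ for $r\geq1$. Thus $\psi^+$ is the better of the rates that the two components achieve separately.

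(iii) If $\epsilon<1/2$ and $r\asymp N^\rho$ with $0<\rho<1/\nu$, then $\psi$ is smaller than $\psi^+$ by a power of $N$. For example, $p=\beta=1$ and $\epsilon=1/4$ give the following optimal decay exponents for $0\le\rho\le1/5$. ◇

| 3DVAR | Hybrid | Truncated Kalman | Kalman |
|---|---|---|---|
| $4/11$ | $\max\{4/11,(1+\rho)/3\}$ | $(4+2\rho)/11$ | $2/5$ |

The additional ingredient for Theorem 2 is that a positive correction cannot reduce the norm of $AK_n$. The conclusion of Lemma 3 then holds with $m=1$, whatever the rank.

**Lemma 5 (Variance for hybrid filters).** *Let $1\le\tau\le n$. If $\sigma_n-\sigma_{n-\tau}\ge1$, then every hybrid filter satisfies $V_n\ge c/\tau$.*

## 5 Asymptotic Analysis Without a Stopping Time

In stochastic gradient descent, step sizes that decay towards a known final time can make the last iterate minimax [9]. We therefore do not expect Theorems 1 and 2 to hold for all $\{\alpha_n\}$. The next theorem shows that no parameter sequence beats their rates at all large times. The rank may now grow with $n$.

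**Theorem 4.** *Let Assumption 1 or 2 hold, and let $1\le r_1\le r_2\le\cdots$.*

*(i) For every deterministic sequence $\{\alpha_n\}$, every data-independent filter satisfying (2.1) with rank $r_n$ at step $n$ has*
$$\limsup_{n\to\infty}\ \mathcal R_n/\psi(n,r_n)\ge c.$$
*If it satisfies (2.2) with these ranks, the same holds with $\psi^+$.*

*(ii) Suppose that $r_{2n}\le Dr_n$ for all $n$, and that $\epsilon\ge1/2$ or $\beta<\frac12+2\epsilon+p$. Then there is a corrected filter with ranks $r_n$ such that $\mathcal R_n\le C_D\,\psi(n,r_n)$ for all $n$. There is also a hybrid filter with ranks $r_n$ such that $\mathcal R_n\le C_D\,\psi^+(n,r_n)$ for all $n$.*

We do not claim that (i) is sharp when $\epsilon<1/2$ and $\beta\ge\frac12+2\epsilon+p$.

## 6 Conclusions

- For data-independent corrections and a non-increasing parameter, (4.1) is the optimal interpolation between the 3DVAR and Kalman rates of [7]. Closing the gap requires rank of order $N^{1/\nu}$.
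- In the same setting, adding an ensemble covariance to the static one gives no better rate than using the better of the two alone. Subtracting a low-rank term can give a better rate when $\epsilon<1/2$.
- The filters attaining the bounds use $\beta$ and the leading eigenvectors of $B_0^*B_0$. Localization, data-dependent gains and post-processing of the iterates are outside the scope of the lower bounds.

## Appendix

*Proof of Lemma 1.* We use the Hilbert-scale argument of [2, §8.4] and [7]. Define diagonal operators by $\mathsf Le_i=ie_i$ and $\mathsf M\phi_i=i\phi_i$. Assumption 1 gives $\|B_0x\|\asymp\|\mathsf L^{-q/2}x\|$. The min–max principle yields $\mu_i\asymp i^{-q}$, so $\|\mathsf M^{-q/2}x\|\asymp\|\mathsf L^{-q/2}x\|$.

The Heinz inequality states that $0\le S\le S'$ implies $S^t\le S'^{\,t}$ for $0\le t\le1$. Together with duality it gives
$$\|\mathsf M^tx\|\asymp\|\mathsf L^tx\|,\qquad|t|\le q/2,\tag{A.1}$$
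with equal domains.

Put $h=\frac12+\epsilon$. By (A.1) with $t=-h$, the operator $\mathsf T=\mathsf L^{-h}\mathsf M^h$ extends to an isomorphism of $X$, whose inverse extends $\mathsf M^{-h}\mathsf L^h$. Since $|\beta-h|\le q/2$, applying (A.1) with $t=\beta-h$ to both operators gives $\|\mathsf L^\beta\mathsf Tx\|\asymp\|\mathsf M^\beta x\|$, with corresponding domains.

Set $\tilde A=A\mathsf T$ and $\tilde\Sigma_0=\mathsf M^{-2h}$. Then $\Sigma_0^{1/2}=\mathsf T\tilde\Sigma_0^{1/2}$ and $\Sigma_0=\mathsf T\tilde\Sigma_0\mathsf T^*$. The vectors $\tilde A\phi_i=i^hB_0\phi_i$ are orthogonal, with norms of order $i^{-p}$. So Assumption 2 holds in the basis $\{\phi_i\}$.

The sequence $\mathsf T^{-1}v_n$ is the filter for $\tilde A$ with gains $\mathsf T^{-1}K_n$. Moreover $\mathsf T^{-1}K(\mathsf T\Gamma\mathsf T^*)$ is the gain of $\Gamma$ for $\tilde A$. Thus (2.1)–(2.3) are preserved. The error norms are equivalent, and each source set lies in a fixed multiple of the other. By (3.1) the risks are comparable. □

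*Proof of Lemma 2.* Fix a realization of the gains and take $J=\{k+1,\dots,2k\}$ in (3.3). Put
$$W=\sum_{j\le n}\|\Delta_j\|_2^2,\qquad Q=k^{-2\beta-1}\|F_0\|_2^2+k^{2p}W.$$
Average the bias in (3.1) over the truths $(2k)^{-\beta}e_i$, $i\in J$, and use (3.3) for the variance. This gives $\mathcal R_n\ge c\,\mathbb EQ$. It suffices to show that $Q\ge ck^{-2\beta}$ for two deterministic choices of $k$. This is clear if $\|F_0\|_2\ge\sqrt k/2$, so assume $\|F_0\|_2<\sqrt k/2$.

First take $k=\lceil n^{1/\nu}\rceil$. Then $\sqrt k/2\le\|I-F_0\|_2\le\sqrt{nW}$, so $Q\ge k^{1+2p}/(4n)\ge k^{-2\beta}/4$.

For the second choice we use the following fact about square matrices:
$$\operatorname{rank}(\Delta-M)\le r\quad\Longrightarrow\quad\|\Delta\|_1\le\|M\|_1+\sqrt r\,\|\Delta\|_2.\tag{A.2}$$
Indeed, if $\Pi$ is the orthogonal projection onto $\ker(\Delta-M)$, then $\Delta=M\Pi+\Delta(I-\Pi)$, and the last term has rank at most $r$.

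Let $\ell=\sum_{j\le n}\|\Delta_j\|_1$. Since $F_n=I$, every $F_j$ has trace norm at most $|J|+\ell$. Apply (A.2) with $M=F_jG_j$ and sum over $j$. For any finite index set $J$ this gives
$$\ell\le(|J|+\ell)\sum_{j\le n}\|G_j\|+\sqrt{nrW}.\tag{A.3}$$
For our block, $\sum_j\|G_j\|\le C_1\sigma_nk^{-q}$ with some $C_1\ge1$. Take
$$k=\Big\lceil\max\big\{(5C_1(1+\sigma_n))^{1/q},\,(nr)^{1/(\nu+1)}\big\}\Big\rceil.$$
Then $\sum_j\|G_j\|\le1/5$, and (A.3) yields $\ell\le k/4+\frac54\sqrt{nrW}$. On the other hand,
$$\ell\ge\|I-F_0\|_1\ge k-\sqrt k\,\|F_0\|_2>k/2.$$
Hence $nrW>k^2/25$. This is impossible if $r=0$. If $r\ge1$, it gives $Q\ge k^{2+2p}/(25nr)\ge k^{-2\beta}/25$. □

*Proof of Lemma 3.* Fix a realization and take $J=\{m+1,\dots,2m\}$. All sums in this proof run over $n-\tau<j\le n$. Put $W=\sum\|\Delta_j\|_2^2$. By (3.3), it suffices to prove $W\ge cm/\tau$.

We may assume $\tau W\le m/8$. Then Cauchy–Schwarz gives $\|I-F_j\|_2\le\sqrt{m/8}$ throughout the window. Let $g_j$ be the smallest diagonal entry of $G_j$. Since $g_j\ge c\min\{1,m^{-q}/\alpha_j\}$, the hypothesis gives $\sum g_j\ge c$.

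If $g_j>0$, the matrix $\Delta_jG_j^{-1}-F_j$ has rank at most $r=m/2$. Let $\Pi$ be the orthogonal projection onto its kernel, so that $\|\Pi\|_2\ge\sqrt{m/2}$. Then
$$g_j^{-1}\|\Delta_j\|_2\ge\|\Delta_jG_j^{-1}\Pi\|_2=\|F_j\Pi\|_2\ge\sqrt{m/2}-\sqrt{m/8}=\sqrt{m/8}.$$
Therefore
$$W\ge\frac m8\sum g_j^2\ge\frac m{8\tau}\Big(\sum g_j\Big)^2\ge\frac{cm}\tau.\qquad\square$$

*Proof of Lemma 5.* Fix a realization and put $W=\sum\|H_{n,j}\|_2^2$, with sums over $n-\tau<j\le n$. It suffices to prove $W\geq c/\tau$, so we may assume $\tau\|A\|^2W\le1/4$. By (3.2), $\|I-\Phi_{n,j}\|\le1/2$ throughout the window. Hence $\|H_{n,j}\|\ge\|K_j\|/2$.

The positive operator $Z_j=A(\alpha_j^{-1}\Sigma_0+S_j)A^*$ has norm at least $\mu_1/\alpha_j$, and $AK_j=Z_j(Z_j+I)^{-1}$. Thus
$$\|A\|\,\|K_j\|\ge\frac{\|Z_j\|}{1+\|Z_j\|}\ge c\min\{1,\alpha_j^{-1}\}.$$
The hypothesis now gives $\sum\|H_{n,j}\|\ge c$, and Cauchy–Schwarz gives $W\ge c/\tau$. □

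*Proof of Lemma 4.* Let $f_i=\kappa_i^{-1}Ae_i$. We use diagonal gains $K_nf_i=g_{n,i}\kappa_i^{-1}e_i$ with $0\le g_{n,i}<1$, vanishing on the orthogonal complement of the $f_i$. The 3DVAR gain has $g_{n,i}=\mu_i/(\alpha+\mu_i)$. A diagonal gain with at most $r$ nonzero entries is hybrid, with $\alpha_n=\infty$ and
$$S_n=\sum_i\frac{g_{n,i}}{1-g_{n,i}}\,\kappa_i^{-2}\,e_i\otimes e_i.$$

The MSE in mode $i$ is $b_{n,i}^2\langle u^\dagger,e_i\rangle^2+\gamma^2\kappa_i^{-2}w_{n,i}$, where
$$b_{n,i}=\prod_{j\le n}(1-g_{j,i}),\qquad w_{n,i}=(1-g_{n,i})^2w_{n-1,i}+g_{n,i}^2,\qquad w_{0,i}=0.$$
Induction gives
$$w_{n,i}\le\min\Big\{\max_{j\le n}g_{j,i},\ \sum_{j\le n}g_{j,i}^2\Big\}.\tag{A.4}$$
If a mode is updated $t$ times, with entry $1/(l+\rho)$ at its $l$-th update for some $\rho>0$, then
$$b=\frac\rho{t+\rho},\qquad w=\frac t{(t+\rho)^2}.\tag{A.5}$$
We may assume $N\ge\beta/q$. For the finitely many smaller $N$, the filters below have bounded risk.

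*Parts 1 and 2.* Let $k=(Nr^{2\epsilon})^{1/(\nu+2\epsilon)}$, so that $\alpha=Nk^{-q}$. In part 1 take $r=1$ in these formulas. On any mode using the 3DVAR gain, Bernoulli's inequality gives
$$b_{N,i}=(1+\mu_i/\alpha)^{-N}\le\Big(1+\frac{qN\mu_i}{\beta\alpha}\Big)^{-\beta/q}\le C(i/k)^\beta.$$
By (A.4), $\kappa_i^{-2}w_{N,i}\le\lambda_i/\alpha$. Summing over all modes proves part 1.

For part 2, keep the 3DVAR gain on the modes $i>r$. They contribute at most
$$C\big(k^{-2\beta}+r^{-2\epsilon}/\alpha\big)\le Ck^{-2\beta}.$$
On the modes $i\le r$ use (A.5) with $t=N$ and $\rho=1$. They contribute at most $Cr^{1+2p}/N\le CN^{-2\beta/\nu}\le Ck^{-2\beta}$.

The truncated Kalman filter instead has $\rho=\alpha/\mu_i$ on these modes. Then $w_{N,i}\le1/N$ still holds, and $b_{N,i}=(1+N\mu_i/\alpha)^{-1}\le C(i/k)^\beta$ when $\beta\le q$.

*Part 3.* Let $k=(Nr)^{1/(\nu+1)}\ge r$ and $L=\lceil k/r\rceil$. Split the first $Lr\le2k$ modes into $L$ groups of size $r$. Update the groups cyclically, using (A.5) with $\rho=1$. The number $t$ of updates of each of these modes satisfies $t+1\ge N/L\ge Nr/(2k)$. Hence
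$$\mathcal R_N\le k^{-2\beta}+C\,\frac{k^{2+2p}}{Nr}\le Ck^{-2\beta}.\qquad\square$$

*Proof of Theorems 1 and 2.* The upper bounds follow from Lemma 4, after replacing $r$ by $\lfloor N^{1/\nu}\rfloor$ if it is larger.

For the lower bounds, put $m=2r$ in Theorem 1 and $m=1$ in Theorem 2. Let $\Lambda_n=nm^{2\epsilon}$ and
$$\Psi_n=\max\Big\{n^{-2\beta/\nu},\ \min\big\{\Lambda_n^{-\theta},\,(nr)^{-2\beta/(\nu+1)}\big\}\Big\}.$$
In each case $\Psi_N$ is comparable to the claimed rate. If $m^\nu>n$, then $\Psi_n=n^{-2\beta/\nu}$, and Lemma 2 already gives $\mathcal R_n\geq c\Psi_n$.

If $m^\nu\le n$, then
$$T_n:=m^{1+2p}\Lambda_n^\theta=n(m^\nu/n)^{1-\theta}\in[1,n].$$
Apply Lemma 3 or Lemma 5 with $\tau_n=\lceil T_n\rceil\le2T_n$. We find that
$$\text{either}\quad V_n\ge c\Lambda_n^{-\theta}\qquad\text{or}\qquad\frac{\sigma_n-\sigma_{n-\tau_n}}{\tau_n}\le\frac{m^q}{T_n}=m^{2\epsilon}\Lambda_n^{-\theta}.\tag{A.6}$$
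Take $n=N$. The first alternative, together with Lemma 2, gives $\mathcal R_N\ge c\Psi_N$.

In the second alternative we use that $\alpha_j^{-1}$ is non-decreasing. Its average over all $N$ steps is at most its average over the last $\tau_N$ steps, so
$$\sigma_N\le\Lambda_N^{1-\theta}.\tag{A.7}$$
Since $\Lambda_N\ge1$ and $(1-\theta)\,2\beta/q=\theta$, Lemma 2 again gives $\mathcal R_N\ge c\Psi_N$. □

*Proof of Theorem 3.* Put $k=(Nr)^{1/(\nu+1)}$, so that $r=o(k)$, and define
$$I(t)=\int_0^\infty x^p(1-tx^\beta)_+\,dx=\frac{\beta\,t^{-(1+p)/\beta}}{(1+p)(1+p+\beta)}.$$
Elementary minimization shows that the claimed value equals $k^{-2\beta}\min_{t>0}\{t^2+\gamma^2I(t)^2\}$.

*Lower bound.* It suffices to consider sequences of filters with $\mathcal R_N=O(k^{-2\beta})$. Since $\epsilon>1/2$ and $r=o(N^{1/\nu})$, we have $\Lambda_N^{1/(\nu+2\epsilon)}=o(k)$ with $m=2r$. The first alternative in (A.6) is therefore eventually impossible, and (A.7) gives $\sigma_N=o(k^q)$.

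Write the bias term in (3.1) as $t_N^2k^{-2\beta}$, and pass to a subsequence with $t_N\to t\ge0$. Fix $0<x_0<x_1$ and take $J=\{i:x_0k<i\le x_1k\}$. Then $\sum_j\|G_j\|=o(1)$ and $Nr\,\mathbb E\sum_j\|\Delta_j\|_2^2=O(k^2)$. By (A.3), $\mathbb E\ell=O(k)$.

Let $Z=\operatorname{diag}(i^p)_{i\in J}$. Since $APZ$ is an isometry, $\|\Delta_jZ\|_2\le\|H_{N,j}\|_2$. Apply (A.2) to $\Delta_jZ$ and $F_jG_jZ$, sum over $j$, and take expectations:
$$\mathbb E\operatorname{tr}\big((I-F_0)Z\big)\le\|Z\|\,(|J|+\mathbb E\ell)\sum_j\|G_j\|+\sqrt{NrV_N}=o(k^{1+p})+k^{1+p+\beta}\sqrt{V_N}.$$
Testing the bias at $i^{-\beta}e_i$ gives $\mathbb E(F_0)_{ii}\le t_N(i/k)^\beta$. Passing to the limit in the Riemann sum,
$$\liminf k^\beta\sqrt{V_N}\ge\int_{x_0}^{x_1}x^p(1-tx^\beta)\,dx.$$
The supremum over $x_0,x_1$ is $I(t)$, with $I(0)=\infty$. Hence $\liminf k^{2\beta}\mathcal R_N\ge t^2+\gamma^2I(t)^2$.

*Upper bound.* Let $t$ be the minimizer, and take weights of Pinsker's form [3], $h_i=(1-t(i/k)^\beta)_+$. Let $d=O(k)$ be the number of nonzero weights, and put $s=\sum_ih_ii^p\sim k^{1+p}I(t)$. Update each mode $i\le d$ exactly
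$$n_i=\lceil(Nr-d)h_ii^p/s\rceil$$
times. Then $\sum_in_i\le Nr$, and $n_i\le N$ for large $N$ because $r=o(k)$. List the updates mode by mode and assign them cyclically to the $N$ steps. Each step receives at most $r$ updates, all of different modes.

Use (A.5) with $\rho=n_i(1-h_i)/h_i$. This gives $b_{N,i}=1-h_i$ and $w_{N,i}=h_i^2/n_i$. Therefore
$$\mathcal R_N\le t^2k^{-2\beta}+\frac{\gamma^2s^2}{Nr-d}\sim k^{-2\beta}\big(t^2+\gamma^2I(t)^2\big).\qquad\square$$

*Proof of Theorem 4 (i).* Define $m_n,\Lambda_n,\Psi_n$ as above, with $r=r_n$. Since the ranks are non-decreasing, Lemma 2 and (A.6) apply at time $n$ with this rank.

Suppose that $\mathcal R_n\le c_0\Psi_n$ for all $n>n_0$. If $c_0$ is small enough, Lemma 2 forces $\Psi_n>n^{-2\beta/\nu}$. Consequently $m_n^\nu\le n$ and $\Psi_n\le\Lambda_n^{-\theta}$. For small $c_0$ the second alternative in (A.6) must then hold. Thus, for $n_0<n\le N$,
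$$\sigma_n-\sigma_{n-\tau_n}\le\tau_n\,m_n^{2\epsilon(1-\theta)}n^{-\theta}\le m_N^{2\epsilon(1-\theta)}\sum_{n-\tau_n<j\le n}j^{-\theta}.$$
Start at $n=N$ and repeatedly replace $n$ by $n-\tau_n$ until $n\le n_0$. The windows are disjoint, so
$$\sigma_N\le\sigma_{n_0}+\frac{\Lambda_N^{1-\theta}}{1-\theta}.$$
For large $N$, Lemma 2 now gives $\mathcal R_N\ge c_1\Psi_N$, with $c_1$ independent of $c_0$ and $n_0$. This is a contradiction when $c_0<c_1$. □

*Proof of Theorem 4 (ii).* Replace $r_n$ by $\min\{r_n,\lfloor n^{1/\nu}\rfloor\}$. This changes the rates only by constant factors and preserves a doubling condition. For $M=2^l$ put $r=r_M$, and define $k=k_l$ by $k^{-2\beta}=\psi(M,r)$. In the hybrid case use $\psi^+$ instead. Then
$$r\le k\le M^{1/\nu},\qquad 1+c\le k_{l+1}/k_l\le C_D.$$
Fix $\xi\ge1$ with $e^{-2\xi}C_D^{2\beta}\le1/2$. Constants below may depend on $D$. Use zero gains until $M$ is large, and afterwards use the following diagonal gains on the steps $M<n\le2M$.

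(a) If $k^{\nu+1}=Mr$, take $\alpha_n=\infty$. Cycle through the first $L=\lceil k/r\rceil$ groups of $r$ modes, with entry $2\xi L/M$. This case always applies when $\epsilon\ge1/2$.

(b) Otherwise $k^{\nu+2\epsilon}$ equals $Mr^{2\epsilon}$, or $M$ in the hybrid case. Use 3DVAR with $\alpha_n=M/(\xi'k^q)$, where $\xi'$ is a sufficiently large multiple of $\xi$. In the non-hybrid case, replace its first $r$ entries by $\xi/M$.

For large $M$ all entries are below one, and in every mode $i\le k$ they sum over these steps to at least $\xi$.

Let $\omega_{l,i}$ be the largest variance that the noise from these steps produces in mode $i$ at any time. By the first bound in (A.4), exactly as in Lemma 4,
$$\sum_i\omega_{l,i}\le Ck^{-2\beta}.$$
Put $\beta_1=\frac12+2\epsilon+p$ if $\epsilon<1/2$, and $\beta_1=\beta+1$ otherwise. Then $\beta_1>\beta$, and we claim that
$$\sum_{i>x}\omega_{l,i}\le Ck^{-2\beta}(k/x)^{2\beta_1},\qquad x\ge k.\tag{A.8}$$
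In case (a) this holds because no mode beyond $2k$ is updated. In case (b), the second bound in (A.4) gives $\omega_{l,i}\le CM^{-1}k^{2q}i^{2p-2q}$ for $i>k$. Summing, and using $M\ge k^\nu$ and $2q-1-2p=2\beta_1$, proves (A.8).

Fix $u^\dagger\in U$ and let $E_l$ be the MSE at time $2^l$. By (A.8) and the geometric growth of $k_l$, the modes $i>k_l$ contribute to $E_l$ at most
$$k_l^{-2\beta}+Ck_l^{-2\beta_1}\sum_{j<l}k_j^{2\beta_1-2\beta}\le Ck_l^{-2\beta}.$$
Over the next $2^l$ steps, the squared error already present in the other modes is multiplied by at most $e^{-2\xi}$. Hence
$$E_{l+1}\le e^{-2\xi}E_l+Ck_l^{-2\beta}.$$
By the choice of $\xi$, the sequence $k_l^{2\beta}E_l$ is bounded uniformly over $U$. At times $2^l<n\le2^{l+1}$ the MSE is at most $E_l+Ck_l^{-2\beta}$. The target rate at those times is at least $k_{l+1}^{-2\beta}\ge ck_l^{-2\beta}$, which completes the proof. □
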